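# On the Number of Long-Range Links that Distributed PI Control Can Tolerate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed averaging PI (DAPI) control keeps the per-node variance of a randomly disturbed double-integrator network bounded in the network size $N$, provided that the integral states are averaged over the same graph that couples the agents. We ask how many arbitrary links can be added to the averaging graph before this *coherence* is lost. We treat connected undirected networks with edge weights at least one, fixed gains and noise-free measurements. With $k$ added links of at most unit weight, the variance is $O(1+k^{4/3}N^{-1/3})$ on every network. Trees of degree at most four attain this order for $2\le k\le N/8$. On a uniform string, the worst case is $\Theta(1+k^2/N)$ for $k\le N$, even if the added links may have any weights. The number of links that is always tolerated is therefore of order $N^{1/4}$ in general and $N^{1/2}$ on strings. On a string, $N^{1/2}$ well-placed links also reduce the slowest time constant from order $N^4$ to order $N^3$, and no averaging graph that preserves coherence does better.

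## I. Introduction

A large network of agents under consensus feedback may fail to hold its shape when every agent is randomly disturbed. Bamieh et al. [1] quantified this through the variance of the deviation from the network average. In low-dimensional lattices of double integrators with local static feedback, that variance grows with the network unless both absolute position and absolute velocity are measured. Tegling and Sandberg [2] showed that absolute velocity suffices if the agents use the DAPI controller, known from frequency control [3], [4]. Each agent integrates its velocity and averages the result with its neighbors. The variance is then bounded on every network.

This result assumes that the Laplacian of the averaging filter is a multiple of the Laplacian that couples the agents. The filter, however, runs on a communication layer, which need not follow power lines or the order of vehicles in a platoon. A designer may well want to add long-range links, since such links are known to accelerate averaging [5]. Too much averaging removes the benefit of integral action, as centralized averaging performs like proportional control [6], [9]. It is therefore natural to ask how many long-range links the controller can tolerate.

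To our knowledge, this question has not been addressed. The performance formulas in [6], [7] also assume proportional Laplacians, and [10] treats the choice of communication graph as an optimization problem. The closest results are in [8], [9], which allow a different filter but require spatial invariance on a torus. There, in the absence of measurement noise, local filters preserve coherence, while filters with a spectral gap bounded away from zero bring back the scaling of proportional control [9]. These scaling results rest on a common eigenbasis of the Laplacians, which a single added link typically destroys.

We determine the order of the worst-case variance for connected undirected networks with edge weights at least one, fixed gains and noise-free measurements. Any $O(N^{1/4})$ links of bounded weight preserve coherence on any such network, and any $O(N^{1/2})$ links preserve it on a uniform string. Neither order can be increased. We also prove a trade-off between variance and speed of convergence. On a string, order $N^{1/2}$ links are necessary and sufficient to reach the highest speed that is compatible with coherence.

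Our upper bounds replace diagonalization by a comparison with one positive definite matrix per frequency. We estimate this matrix with test vectors that vanish at the endpoints of the added links. We use three classical tools: Thomson's principle [11], a pointwise Sobolev inequality on graphs (see [12] for related spectral estimates), and eigenvalue counting by Neumann bracketing [13].

Section II states the model. Section III shows how fast averaging increases the variance, and Section IV derives the two thresholds. Section V uses the links to speed up a string, and Section VI concludes.

## II. Preliminaries

### A. Notation

Let $\mathcal G$ be a connected undirected graph on $N\ge4$ nodes with edge weights $l_{ij}\ge1$. Its Laplacian $\mathcal L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. The *string* is the path $1,\dots,N$ with unit weights. For the string, $4/N^2\le\lambda_2\le\pi^2/N^2$, and the corresponding unit eigenvector has entries $\sqrt{2/N}\cos(\pi(i-\frac12)/N)$.

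All Laplacians in this paper are symmetric, have nonnegative edge weights, and map the subspace $\mathbf 1^\perp$ of zero-sum vectors into itself. Inverses, traces and closed-loop poles are taken on this subspace, and inverses are extended by zero on $\mathbf 1$. We write $|x|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the semidefinite order.

The gains $f,c,g_0,K_I>0$ and $g\ge0$ are fixed. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on these gains.

### B. Problem set-up

We study the DAPI-controlled network of [2]:

$$
\begin{aligned}
\dot x&=v,\\
\dot v&=-\mathcal L_Fx-(g_0I+\mathcal L_G)v+K_Iz+w,\\
\dot z&=-v-\mathcal L_Cz.
\end{aligned}\tag{1}
$$

The vectors $x,v,z$ hold the positions, velocities and integral states, and $w$ is white noise of unit intensity, independent across nodes. The matrices $\mathcal L_F,\mathcal L_G,\mathcal L_C$ are Laplacians, and the graphs of $\mathcal L_F$ and $\mathcal L_C$ are connected.

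We add at most $k$ links to the averaging filter, where $k\ge1$, and call them *shortcuts*. A shortcut may join any two nodes. Let $\mathcal L_S$ be the Laplacian of the shortcuts, $W$ the sum of their weights and $U$ the set of their endpoints, so that $|U|\le2k$. Our upper bounds on the variance need only the following.

**Assumption 1 (Dominated gains).**
$$\mathcal L_F\succeq f\mathcal L,\qquad \mathcal L_C\preceq c(\mathcal L+\mathcal L_S).\tag{2}$$

The matching lower bounds hold already in the following special case, which is the setting of [2] when $\mathcal L_S=0$.

**Assumption 2 (Proportional gains with shortcuts).** $\mathcal L_F=f\mathcal L$, $\mathcal L_G=g\mathcal L$ and $\mathcal L_C=c(\mathcal L+\mathcal L_S)$.

**Remark 1.** A shortcut cannot in general be absorbed into $c$. For a unit-weight link between the two ends of a string, $\mathcal L_S\preceq t\mathcal L$ requires $t\ge N-1$. Links of bounded range and weight on a string can be absorbed, and need not be counted in $k$.

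**Example 1 (Platoon with a hub).** Let $\mathcal G$ be a string of vehicles, let $1\le k\le N$, and put $b=\lceil N/k\rceil$. The lead vehicle exchanges its integral state with vehicles $1+b,1+2b,\dots$ over links of unit weight. We call this the *hub design*. It uses fewer than $k$ shortcuts, and none if $k=1$.

**Example 2 (Two-area power network).** With $x$ as phase angles, $v$ as frequencies and $g=0$, the system (1) describes secondary frequency control. Suppose that two radial areas are joined by a long corridor of buses. Links over which controllers on opposite sides exchange their integral states are shortcuts.

### C. Performance metric

As in [1], [2], performance is measured by

$$V=\lim_{t\to\infty}\mathbb E\Big|\Big(I-\tfrac1N\mathbf 1\mathbf 1^T\Big)x(t)\Big|^2,\qquad V_N=\frac VN.\tag{3}$$

A family of networks is *coherent* if $V_N$ is bounded in $N$.

Put $D=g_0I+\mathcal L_G$. For $w=0$, the function $x^T\mathcal L_Fx+|v|^2+K_I|z|^2$ has derivative $-2v^TDv-2K_Iz^T\mathcal L_Cz$. By LaSalle's principle, (1) is asymptotically stable on $\mathbf 1^\perp$. On this subspace, the transfer matrix from $w$ to $x$ is $G(s)=H(s)^{-1}$, where

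$$H(s)=s^2I+sD+\mathcal L_F+K_Is(sI+\mathcal L_C)^{-1}.\tag{4}$$

The variance is its squared $\mathcal H_2$ norm:

$$V=\frac1\pi\int_0^\infty\|G(\mathrm j\omega)\|_F^2\,d\omega.\tag{5}$$

## III. Limitations of fast averaging

At low frequencies, the last term of (4) acts as an additional damping $K_I\mathcal L_C^{-1}$. When $\mathcal L_C=c\mathcal L$, this damping is strongest on the modes with the weakest restoring force. Shortcuts reduce the damping and leave the restoring force unchanged. The next lemma measures the effect along one vector.

**Lemma III.1.** *Let Assumption 2 hold and let $0<\lambda\le1\le\gamma$. Suppose that a unit vector $x\perp\mathbf 1$ satisfies $x^T\mathcal Lx\le\lambda$ and $x^T(\mathcal L+\mathcal L_S)^{-1}x\le\gamma$. Then $V\gtrsim1/(\lambda\gamma)$. Moreover, $V_N\gtrsim1$ whenever $\mathcal G$ is a tree with unit weights.*

*Proof.* For real $s>0$, the matrix $H(s)$ is positive definite. The Cauchy–Schwarz inequality, applied first to the Laplace integral of the impulse response and then to $H(s)$, gives

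$$V\ge2s\|G(s)\|_F^2\ge2s\,(x^TG(s)x)^2\ge\frac{2s}{(x^TH(s)x)^2}.\tag{6}$$

This holds for any system (1). Under Assumption 2 and with $s=\lambda/\gamma$,

$$x^TH(s)x\le s^2+s(g_0+g\lambda)+f\lambda+K_Is\gamma/c\lesssim\lambda,$$

which proves the first claim. On a tree with unit weights, $\operatorname{tr}\mathcal L=2(N-1)$, so $\operatorname{tr}H(1)\lesssim N$. Jensen's inequality then gives $V\ge2\operatorname{tr}H(1)^{-2}\gtrsim N$. ∎

## IV. Distributed PI control with shortcuts

Our upper bounds are based on the matrices

$$M_\omega=\mathcal L+\omega I+\omega(\omega I+\mathcal L+\mathcal L_S)^{-1},\qquad0<\omega\le1.\tag{7}$$

We write $\sigma=\sqrt\omega$, and $\nu_2\ge\dots\ge\nu_N$ for the eigenvalues of $M_\omega^{-1}$. Since $M_\omega\succeq\mathcal L$, we have $\nu_n\le1/\lambda_n$.

**Lemma IV.1.** *Under Assumption 1,*
$$V\lesssim N+\int_0^1\operatorname{tr}M_\omega^{-2}\,d\omega.\tag{8}$$

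*Proof.* The proof is given in the Appendix. ∎

The last term of (7) is used only through the Cauchy–Schwarz inequality. For $x\perp\mathbf 1$ and any $\phi\in\mathbb R^N$, it gives

$$\omega(\phi^Tx)^2\le(x^TM_\omega x)\,\phi^T(\omega I+\mathcal L+\mathcal L_S)\phi.\tag{9}$$

If $\phi$ vanishes on $U$, then $\mathcal L_S\phi=0$, and the last factor does not depend on the shortcuts.

### A. General networks: The threshold $N^{1/4}$

The main step is a pointwise estimate. Inequality (10) below is of a standard type, while (11) accounts for the integral action.

**Lemma IV.2.** *For all $x\perp\mathbf 1$, $t>0$ and $0<\omega\le1$,*
$$\|x\|_\infty^2\le2t^{-1/2}\,x^T(\mathcal L+tI)x,\tag{10}$$
$$\|x\|_\infty^2\le\kappa\,x^TM_\omega x,\qquad\kappa=30\sqrt{k/\sigma}.\tag{11}$$

*Proof.* We begin with an observation. Suppose that $r$ disjoint open subintervals of $[\min_i x_i,\max_i x_i]$ have total length $\delta$ and contain no entry of $x$. Since $\mathcal G$ is connected, each of them lies between $x_i$ and $x_j$ for some edge $\{i,j\}$. An edge that spans several of the intervals contributes at least the sum of their squared lengths to $x^T\mathcal Lx$. Hence $x^T\mathcal Lx\ge\delta^2/r$.

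Rescale $x\ne0$ so that $\max_ix_i=\|x\|_\infty=1$. Some entry is negative. Let $r\ge1$ be the number of entries in $(\frac12,1]$. They cut $(\frac12,1)$ into at most $r$ intervals, so

$$x^T(\mathcal L+tI)x\ge\frac1{4r}+\frac{tr}4\ge\frac{\sqrt t}2.$$

This proves (10). Taking $t=\omega$ shows that $\theta:=x^TM_\omega x\ge\sigma/2$.

Let $Z$ consist of $\frac12$, $1$ and those values $x_i$, $i\in U$, that lie between them. It divides $[\frac12,1]$ into at most $p=2k+1$ intervals. Define $\beta(y)=\operatorname{dist}(y,Z)$ on $[\frac12,1]$ and $\beta(y)=0$ elsewhere, and put $\phi_i=\beta(x_i)$. The vector $\phi$ vanishes on $U$. Since $\beta$ is 1-Lipschitz and $\beta(0)=0$,

$$\phi^T(\omega I+\mathcal L+\mathcal L_S)\phi\le x^T(\omega I+\mathcal L)x\le\theta.$$

Thus (9) gives $\phi^Tx\le\theta/\sigma$.

The set $Y=\{y:\beta(y)\ge1/(8p)\}$ consists of at most $p$ intervals, of total length at least $\frac14$. Let $m$ be the number of entries of $x$ in $Y$. Each contributes at least $1/(16p)$ to $\phi^Tx$, and all other contributions are nonnegative. Hence $m\le16p\theta/\sigma$. Since $\theta\ge\sigma/2$, we obtain $m+p\le18p\theta/\sigma$.

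The entries of $x$ cut $Y$ into at most $m+p$ intervals. By the initial observation,

$$\theta\ge\frac1{16(m+p)}\ge\frac{\sigma}{288\,p\,\theta}.$$

As $p\le3k$, this gives $\kappa\theta\ge1$, which is (11). ∎

We can now state the main result.

**Proposition IV.3.**

*(a) Under Assumption 1, for every $\mathcal G$ and every choice of at most $k$ shortcuts of total weight $W$,*
$$V_N\lesssim1+\frac{(kW)^{2/3}}{N^{1/3}}.\tag{12}$$

*(b) Let $2\le k\le N/8$ and $1\le a\le N/k$. There exist a tree $\mathcal G$ with unit weights and at most $k$ shortcuts of weight $a$, no two sharing a node, such that under Assumption 2*
$$V_N\gtrsim1+\frac{(k^2a)^{2/3}}{N^{1/3}}.\tag{13}$$
*For $a=1$, the tree can be chosen with maximum degree at most four.*

*Proof.* Part (b) is proved in the Appendix. For (a), recall that

$$y^TM_\omega^{-1}y=\max_{0\ne x\perp\mathbf 1}\frac{(y^Tx)^2}{x^TM_\omega x}.$$

Apply (11) with $y$ equal to a coordinate vector or a difference of two, and apply (10) in the same way with $t=\sigma$. This gives

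$$\operatorname{tr}M_\omega^{-1}\le N\kappa,\qquad\operatorname{tr}(\mathcal L_SM_\omega^{-1})\le4W\kappa,\qquad\sum_{n=2}^N\frac1{\lambda_n+\sigma}\le\frac{2N}{\sqrt\sigma}.\tag{14}$$

The first inequality yields a bound for low frequencies:

$$\operatorname{tr}M_\omega^{-2}\le(N\kappa)^2=900N^2k/\sigma.\tag{15}$$

For higher frequencies, let $\xi_n$ be orthonormal eigenvectors belonging to $\nu_n$. Take $x=\phi=\xi_n$ in (9) and use $\xi_n^T(\omega I+\mathcal L)\xi_n\le1/\nu_n$ to obtain

$$\omega\nu_n^2\le1+\nu_n\,\xi_n^T\mathcal L_S\xi_n.$$

If $\nu_n\ge2/\sigma$, this implies $\omega\nu_n^2\le\frac43\nu_n\xi_n^T\mathcal L_S\xi_n$. By (14), such eigenvalues contribute at most $16W\kappa/(3\omega)$ to $\operatorname{tr}M_\omega^{-2}$.

If $\nu_n<2/\sigma$, then $\nu_n(\lambda_n+\sigma)\le3$, so $\nu_n^2\le6/(\sigma(\lambda_n+\sigma))$. Using (14) once more, we find

$$\operatorname{tr}M_\omega^{-2}\le12N\sigma^{-3/2}+160\,W\sqrt k\,\sigma^{-5/2}.\tag{16}$$

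Fix any $\sigma_*>0$. Use (15) for $\sigma\le\sigma_*$ and (16) otherwise. Since $d\omega=2\sigma\,d\sigma$, Lemma IV.1 gives

$$V\lesssim N+N^2k\sigma_*+W\sqrt k\,\sigma_*^{-1/2}.$$

If $W=0$, let $\sigma_*\to0$. Otherwise choose $\sigma_*^{3/2}=W/(N^2\sqrt k)$. The last two terms then both equal $(kWN)^{2/3}$, and (12) follows. ∎

**Corollary IV.4.** *Under Assumption 1, any $O(N^{1/4})$ shortcuts of at most unit weight preserve coherence on every network. If $k/N^{1/4}\to\infty$, there are trees of degree at most four with at most $k$ unit-weight shortcuts for which $V_N\to\infty$ under Assumption 2.*

*Proof.* Use $W\le k$ in (12). In (13), take $a=1$ and replace $k$ by $\min\{k,\lfloor N/8\rfloor\}$. ∎

**Remark 2.** The weights cannot be omitted from (12). With $k=2$ and $a=N/2$, part (b) gives $V_N\gtrsim N^{1/3}$. Two sufficiently strong shortcuts can thus destroy coherence on a tree with large degrees.

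**Example 2 (Continued).** The trees in part (b) have the shape of the two-area network. For unit weights, the corridor has length of order $(N^2k)^{1/3}$. Half of the shortcuts join the two areas, and the other half join the two halves of the corridor.

### B. Strings: The threshold $N^{1/2}$

Strings are the standard example of poor coherence under proportional control. They nevertheless tolerate many more shortcuts than the trees above, and the weights of the shortcuts play no role.

**Proposition IV.5.** *Let $\mathcal G$ be the string.*

*(a) Under Assumption 1, for at most $k$ shortcuts with arbitrary endpoints and weights,*
$$V_N\lesssim1+k^2/N.\tag{17}$$

*(b) Under Assumption 2, the hub design has $V_N\asymp1+k^2/N$ for $1\le k\le N$.*

*Proof.* Part (a) is proved in the Appendix. For (b), divide the string into consecutive blocks of at most $b$ nodes, starting at $1,1+b,1+2b,\dots$. Each node reaches node 1 in at most $b$ steps, using only the edges and the shortcut of its own block. The Cauchy–Schwarz inequality along these routes gives, for $x\perp\mathbf 1$,

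$$|x|^2\le\sum_i(x_i-x_1)^2\le b^2\,x^T(\mathcal L+\mathcal L_S)x.\tag{18}$$

Apply Lemma III.1 to the eigenvector of $\lambda_2$, with $\lambda=\pi^2/N^2$ and $\gamma=b^2$. It gives $V\gtrsim N^2/b^2\gtrsim k^2$, and also $V\gtrsim N$. The upper bound is (a). ∎

## V. Link placement for faster convergence

The damping that makes DAPI control coherent also makes it slow. Let $T$ be the slowest time constant of (1), so that $-1/T$ is the largest real part of a pole. The following trade-off holds for every averaging graph.

**Proposition V.1.** *Let $\mathcal L_F=f\mathcal L$ and $4f\lambda_2\le g_0^2$. For any $K_I>0$, any Laplacian $\mathcal L_G$ and any connected averaging graph,*
$$V_N\,T\ge\frac1{6Nf^2\lambda_2^2}.\tag{19}$$

*Proof.* Let $x$ be a unit eigenvector of $\lambda_2$. Put

$$\gamma=x^T(D+K_I\mathcal L_C^{-1})x\ge g_0,\qquad s_0=f\lambda_2/\gamma.$$

Then $s_0^2\le f\lambda_2/4$, and $x^TH(s_0)x\le s_0^2+2f\lambda_2\le\frac94f\lambda_2$. By (6), $V\ge32s_0/(81f^2\lambda_2^2)$.

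Let $\rho$ be the smallest positive eigenvalue of $\mathcal L_C$. For $0\le\alpha<\rho$, the matrix $H(-\alpha)$ is symmetric and continuous in $\alpha$, and

$$x^TH(-\alpha)x\le\alpha^2+f\lambda_2-\alpha\gamma.$$

Its smallest eigenvalue is positive at $\alpha=0$ and tends to $-\infty$ as $\alpha\uparrow\rho$. If $2s_0<\rho$, the last inequality shows that this eigenvalue is nonpositive at $\alpha=2s_0$. In either case, $H(-\alpha)$ is singular for some $\alpha<\rho$ with $\alpha\le2s_0$. Such a point $-\alpha$ is a pole, so

$$T\ge\frac1{2s_0}=\frac\gamma{2f\lambda_2}.\tag{20}$$

Multiplying the two bounds gives (19), since $16/81>1/6$. ∎

On a string, we can also determine the best time constant for each number of shortcuts.

**Proposition V.2.** *Let $\mathcal G$ be the string, let $N\ge2\pi\sqrt f/g_0$ and $1\le k\le N$, and let Assumption 2 hold. Every choice of at most $k$ shortcuts, with any weights, has $T\gtrsim N^4/k^2$. The hub design has $T\asymp N^4/k^2$.*

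*Proof.* The proof is given in the Appendix. ∎

**Corollary V.3.** *For strings under Assumption 2 and $N\to\infty$, every coherent design has $T=\Omega(N^3)$. Achieving $T=O(N^3)$ requires $\Omega(\sqrt N)$ shortcuts. The hub design with $k=\lceil\sqrt N\rceil$ has $V_N\asymp1$ and $T\asymp N^3$.*

*Proof.* Since $\lambda_2\asymp N^{-2}$, inequality (19) gives $V_NT\gtrsim N^3$. The other claims follow from Propositions IV.5 and V.2. ∎

**Example 1 (Continued).** Without shortcuts, the platoon has $T\asymp N^4$. As the leader connects to more vehicles, $T$ falls as $N^4/k^2$, and the variance stays bounded until $k$ is of order $\sqrt N$. Beyond that point $V_NT\asymp N^3$, so each further gain in speed costs a proportional increase in variance.

## VI. Conclusions

We have determined how many links can be added to the averaging filter of a DAPI controller without risk to coherence. With fixed gains and network edge weights at least one, the number is of order $N^{1/4}$ for links of bounded weight on general networks, and of order $N^{1/2}$ for arbitrary links on strings. On strings, the same number of links gives the fastest convergence that a coherent design can have, up to constants.

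These are worst-case thresholds, and particular placements of more links can be harmless. The results also concern the model of [2], in which velocities are measured exactly. Measurement noise imposes further limitations [7], [9]. Its interaction with sparse shortcuts remains to be studied, as do randomly placed shortcuts.

## Appendix

### Proof of Lemma IV.1

Write $H(\mathrm j\omega)=A+\mathrm jB$ with the real symmetric matrices

$$
\begin{aligned}
A&=\mathcal L_F-\omega^2I+K_I\omega^2(\omega^2I+\mathcal L_C^2)^{-1},\\
B&=\omega D+K_I\omega\mathcal L_C(\omega^2I+\mathcal L_C^2)^{-1}.
\end{aligned}
$$

Since $B\succeq g_0\omega I$, the spectral norm of $G(\mathrm j\omega)$ is at most $1/(g_0\omega)$. Frequencies above $\omega_0=\min\{1,g_0/2\}$ therefore contribute $\lesssim N$ to (5).

Let $\omega\le\omega_0$. We have $(\omega+y)/(\omega^2+y^2)\ge1/(\omega+y)$ for $y\ge0$. Together with (2), and since inversion reverses the semidefinite order, this gives

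$$A+B\succeq f\mathcal L+\tfrac12g_0\omega I+K_I\omega(\omega I+\mathcal L_C)^{-1}\succeq\mu M_\omega,$$

where $\mu=\min\{f,\ g_0/2,\ K_I/\max(1,c)\}$.

The Hermitian part of $(1-\mathrm j)H(\mathrm j\omega)$ is $A+B$. Hence

$$Q=(1-\mathrm j)M_\omega^{-1/2}H(\mathrm j\omega)M_\omega^{-1/2}$$

has Hermitian part at least $\mu I$, and $Q^{-1}$ has spectral norm at most $1/\mu$. Now $G(\mathrm j\omega)=(1-\mathrm j)M_\omega^{-1/2}Q^{-1}M_\omega^{-1/2}$. Hölder's inequality for Schatten norms, with exponents $4,\infty,4$, gives

$$\|G(\mathrm j\omega)\|_F^2\le2\mu^{-2}\operatorname{tr}M_\omega^{-2}.$$

Inserting this in (5) proves (8). ∎

### Proof of Proposition IV.3(b)

Put

$$\Lambda=\frac{N^2}{k^2a},\qquad q=\lfloor k/2\rfloor,\qquad d=\lceil\Lambda^{1/3}/8\rceil,\qquad\ell=qd.$$

The hypotheses give $8\le N/k\le\Lambda\le(N/k)^2$. It follows that $d^3\le\Lambda$ and $\ell\le N/16+k/2\le N/8$. Also $q\ge k/3$, so $\ell\gtrsim k\Lambda^{1/3}$.

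*The network.* We first build a tree on $\lfloor N/2\rfloor$ nodes, divided into $2q$ rooted pieces. Start with a path $1,\dots,\ell+q$. Divide its first $\ell$ nodes into $q$ consecutive *corridor pieces* of $d$ nodes, each rooted at its last node.

Each of the nodes $\ell+1,\dots,\ell+q$ is the root of an *area piece*. These pieces share the $\lfloor N/2\rfloor-\ell\ge N/4$ nodes outside the corridor as evenly as possible, so each has at most $2N/k$ nodes. If $a=1$, an area piece is a binary tree filled level by level. If $a>1$, it is a star centered at its root.

Take a mirror copy of this tree and join the two copies of node 1 by an edge. If $N$ is odd, subdivide that edge by one more node. The result is $\mathcal G$, and it has degree at most four when $a=1$. Join each of the $2q$ roots to its mirror image by a shortcut of weight $a$.

*The test vector.* Let $x_i=i/\ell$ on the corridor and $x_i=1$ on the area pieces. Use the opposite values on the mirror copy, and zero at the subdividing node. Then

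$$x\perp\mathbf 1,\qquad|x|^2\ge N/2,\qquad x^T\mathcal Lx\le4/\ell.$$

Thomson's principle [11] states that $x^T(\mathcal L+\mathcal L_S)^{-1}x$ is at most the energy of any flow with net outflow $x_i$ at each node $i$. The energy is the sum, over edges and shortcuts, of the squared flow divided by the weight.

From each node $i$ of the first copy, send the amount $x_i\le1$ to the root of its piece, across the shortcut, and on to the mirror image of $i$. A corridor piece, its mirror image and their shortcut have energy at most $3d^3\le3\Lambda$. For an area piece with $p\le2N/k$ nodes, the energies are as follows.

- Its shortcut has energy at most $p^2/a\le4\Lambda$.
- If it is a star, its edges have energy at most $p\le2\Lambda$.
- If it is a binary tree, it has at most $2^r$ nodes at depth $r$, and the subtree of each has at most $2p/2^r$ nodes. Its edges have energy at most $\sum_{r\ge1}2^r(2p/2^r)^2=4p^2\le16\Lambda$, since $a=1$.

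The total energy is therefore $\lesssim k\Lambda$. Lemma III.1 applies to $x/|x|$ with $\lambda=8/(N\ell)$ and with $\gamma$ a constant multiple of $k\Lambda/N=N/(ka)\ge1$. It gives

$$V\gtrsim\ell ka\gtrsim k^2a\Lambda^{1/3}=(k^2aN)^{2/3}.$$

The same lemma gives $V_N\gtrsim1$, and (13) follows. ∎

### Proof of Proposition IV.5(a)

We need test vectors that avoid $U$.

**Lemma A.1.** *Let $P$ be a segment of $p$ consecutive nodes of the string, let $m=2+|U\cap P|$, and suppose that $p\ge4m$. There is a probability vector $\psi$ supported in $P$ that vanishes on $U$ and at both ends of $P$, and satisfies $\psi^T\mathcal L\psi\le256m^2/p^3$.*

*Proof.* For $i\in P$, let $\phi_i$ be the distance from $i$ to the set formed by $U\cap P$ and the two ends of $P$. Put $\phi_i=0$ elsewhere. Then $\phi^T\mathcal L\phi\le p$. With $d=p/(4m)\ge1$, at most $(2d+1)m\le3p/4$ nodes of $P$ have $\phi_i<d$. Hence $\mathbf 1^T\phi\ge p^2/(16m)$. Take $\psi=\phi/\mathbf 1^T\phi$. ∎

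For each $h=2,4,8,\dots$ with $h\le N$, divide the string into $\lfloor N/h\rfloor$ consecutive cells. Each has $h$ nodes, except that the last also takes the remainder. Let $\mathcal P_h$ be this partition. Split the first $h$ nodes of a cell $J$ into two equal halves, containing $m_J'$ and $m_J''$ nodes of $U$, and put

$$m_J=2+\min\{m_J',m_J''\}.$$

We claim that, with $C=10^4$,

$$\#\{n:\nu_n>Ch^2\}\le\#\{J\in\mathcal P_h:m_J>\sigma h^2\}.\tag{21}$$

Call the cells counted on the right *bad*. By the min-max principle, it suffices to prove $|x|^2\le Ch^2\theta$, where $\theta=x^TM_\omega x$, for every $x\perp\mathbf 1$ that sums to zero on each bad cell.

Let $E_J$ be the sum of $(x_{i+1}-x_i)^2$ over the edges inside $J$. For any probability vector $\psi$ on $J$ and any $i\in J$, we have $(x_i-\psi^Tx)^2\le2hE_J$. Hence

$$\sum_{i\in J}x_i^2\le8h^2E_J+4h(\psi^Tx)^2.\tag{22}$$

There are three kinds of cells.

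1. If $J$ is bad, take $\psi$ uniform. The last term of (22) vanishes.
2. If $J$ is not bad and $h<8m_J$, then $h<8\sigma h^2$. Thus $\sum_{i\in J}x_i^2\le64h^2\omega\sum_{i\in J}x_i^2$.
3. If $J$ is not bad and $h\ge8m_J$, let $\psi_J$ be the vector of Lemma A.1 for the half with fewer nodes of $U$. Since $|\psi_J|\le1$ and $m_J^2\le\omega h^4$,
$$\psi_J^T(\omega I+\mathcal L)\psi_J\le\omega+2048m_J^2/h^3\le2049\,\omega h.$$

Summing over cells of the third kind, put $\phi=\sum_J(\psi_J^Tx)\psi_J$ and $\Sigma=\phi^Tx=\sum_J(\psi_J^Tx)^2$. The supports of the $\psi_J$ are disjoint, nonadjacent and outside $U$. Inequality (9) therefore gives $\omega\Sigma^2\le2049\,\omega h\theta\Sigma$, that is, $\Sigma\le2049h\theta$. Adding the estimates for all cells,

$$|x|^2\le8h^2x^T\mathcal Lx+64h^2\omega|x|^2+4h\Sigma\le Ch^2\theta.$$

This proves (21).

Since $\nu_n\le1/\lambda_2\le N^2/4$, each $\nu_n$ is either at most $4C$ or lies in $(Ch^2,4Ch^2]$ for one of our values of $h$. A cell $J\in\mathcal P_h$ is bad only when $\omega<m_J^2/h^4$. Thus (21) gives

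$$\int_0^1\operatorname{tr}M_\omega^{-2}\,d\omega\lesssim N+\sum_hh^4\sum_{J\in\mathcal P_h}\frac{m_J^2}{h^4}\le N+\sum_h\sum_{J\in\mathcal P_h}\big(8+2m_J'm_J''\big).$$

There are at most $N$ cells over all $h$. Since the halves are dyadic intervals, a given pair of nodes of $U$ lies in opposite halves of at most one of these cells. Hence

$$\sum_h\sum_{J\in\mathcal P_h}m_J'm_J''\le\binom{2k}2.$$

Lemma IV.1 now gives $V\lesssim N+k^2$. ∎

### Proof of Proposition V.2

*Lower bound.* The condition on $N$ ensures that $4f\lambda_2\le g_0^2$. By (20), it suffices to show that $\gamma\gtrsim N^2/k^2$, with $x$ and $\gamma$ as in the proof of Proposition V.1.

If $\lfloor N/4\rfloor<4(2k+2)$, then $N\lesssim k$, and $\gamma\ge g_0$ suffices. Otherwise, let $\psi$ be the vector of Lemma A.1 for the first $\lfloor N/4\rfloor$ nodes. On these nodes, the eigenvector from Section II-A has $x_i\ge N^{-1/2}$. Since $\mathcal L_S\psi=0$, the Cauchy–Schwarz inequality gives

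$$\gamma\ge\frac{K_I}c\,x^T(\mathcal L+\mathcal L_S)^{-1}x\ge\frac{K_I}c\,\frac{(\psi^Tx)^2}{\psi^T\mathcal L\psi}\gtrsim\frac{N^2}{k^2}.$$

*Upper bound.* For the hub design, (18) gives $\mathcal L_C\succeq(c/b^2)I$ on $\mathbf 1^\perp$. Consider a pole $s$ with $\operatorname{Re}s>-\frac12\min\{g_0,c/b^2\}$. The matrix $sI+\mathcal L_C$ is invertible, so eliminating $v$ and $z$ from an eigenvector of (1) gives a complex unit vector $\xi\perp\mathbf 1$ with $H(s)\xi=0$. The imaginary part of $\xi^*H(s)\xi=0$ reads

$$\operatorname{Im}s\,\Big(2\operatorname{Re}s+\xi^*D\xi+K_I\big|\mathcal L_C^{1/2}(sI+\mathcal L_C)^{-1}\xi\big|^2\Big)=0.$$

The bracket is positive, so $s=-\alpha$ is real, and $\alpha>0$ by stability. Since $(\mathcal L_C-\alpha I)^{-1}\preceq(2b^2/c)I$,

$$0=\xi^*H(-\alpha)\xi\ge(f-\alpha g)\,\xi^*\mathcal L\xi-\alpha\big(g_0+2K_Ib^2/c\big).$$

Hence either $\alpha g\ge f/2$ or $\alpha\ge f\lambda_2/(2g_0+4K_Ib^2/c)$. Every pole, whether or not it lies in the half-plane considered, therefore satisfies $-\operatorname{Re}s\gtrsim1/(N^2b^2)$. Since $b\le2N/k$, we conclude that $T\lesssim N^4/k^2$. ∎

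## References

[1] B. Bamieh, M. R. Jovanović, P. Mitra and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[2] E. Tegling and H. Sandberg, "On the coherence of large-scale networks with distributed PI and PD control," *IEEE Control Systems Letters*, vol. 1, 2017. arXiv:1703.03691.

[3] J. W. Simpson-Porco, F. Dörfler and F. Bullo, "Synchronization and power sharing for droop-controlled inverters in islanded microgrids," *Automatica*, vol. 49, 2013.

[4] M. Andreasson, D. V. Dimarogonas, H. Sandberg and K. H. Johansson, "Distributed PI-control with applications to power systems frequency control," *American Control Conf.*, 2014. arXiv:1311.0116.

[5] R. Olfati-Saber, "Ultrafast consensus in small-world networks," *American Control Conf.*, 2005.

[6] M. Andreasson, E. Tegling, H. Sandberg and K. H. Johansson, "Coherence in synchronizing power networks with distributed integral control," arXiv:1703.10425.

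[7] H. Flamme, E. Tegling and H. Sandberg, "Performance limitations of distributed integral control in power networks under noisy measurements," arXiv:1709.08893.

[8] E. Tegling, P. Mitra, H. Sandberg and B. Bamieh, "On fundamental limitations of dynamic feedback control in regular large-scale networks," arXiv:1710.02880.

[9] E. Tegling and H. Sandberg, "Noise-induced limitations to the scalability of distributed integral control," arXiv:1802.03187.

[10] X. Wu, F. Dörfler and M. R. Jovanović, "Topology identification and design of distributed integral action in power networks," *American Control Conf.*, 2016.

[11] R. Lyons and Y. Peres, *Probability on Trees and Networks*. Cambridge University Press, 2016.

[12] R. Lyons and S. Oveis Gharan, "Sharp bounds on random walk eigenvalues via spectral embedding," *Int. Math. Res. Not.*, 2018.

[13] M. Reed and B. Simon, *Methods of Modern Mathematical Physics IV: Analysis of Operators*. Academic Press, 1978.
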